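# On the Price of Local Updates in Flexible Gradient Tracking: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flexible gradient tracking method (FlexGT) of Huang and Xu performs $d_2$ local updates and $d_1$ communication steps per round. We ask whether spending more of either resource can make it worse. For smooth, strongly convex objectives, exact gradients and positive semidefinite mixing, we prove that $\tilde O(\kappa\delta^{-1/3}+\sqrt\kappa\,\delta^{-1})$ rounds suffice, where $\kappa$ is the condition number and $\delta$ is the spectral gap of one round. The previous bound was $\tilde O(\kappa\delta^{-2})$. For every $d_2\ge2$, our stepsize condition and the resulting linear rate are tight up to absolute constants on rings and other circulant networks. Consequently, a second local update can multiply the number of rounds by order $\delta^{-1/3}$ even after retuning, and additional communication can destroy convergence. The instability behind these effects does not occur on quadratic objectives.

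## I. Introduction

We consider $n$ networked nodes that jointly solve
$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where $f_i$ is known only to node $i$. Gradient tracking solves (1) exactly with a constant stepsize, and it is often combined with local updates to save communication.

Nguyen *et al.* [2] analyzed this combination under the name LU-GT, and Liu *et al.* [3] gave a variant with reduced noise. Huang and Xu [1] and Berahas *et al.* [4] made the number of communication steps adjustable as well. With exact gradients, the analysis of FlexGT in [1] allows a stepsize of order $\delta^2/(d_2L)$ and gives $\tilde O(\kappa\delta^{-2})$ rounds. Wu *et al.* [5] improved this for similar objectives on well-connected networks, but retain the term $\kappa\delta^{-2}$ for small $\delta$. For a different method, local exact diffusion, Alghunaim [6] obtained the dependence $\delta^{-1}$. Wang and Wang [7] used performance estimation to show that local updates can speed up DIGing.

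More is known without local updates. For $d_2=1$ and positive definite weights, Xu *et al.* [8] proved that the stepsize $2/(L+\mu)$ gives $\tilde O(\kappa+\delta^{-2})$ rounds. Tian *et al.* [9] found the exact tuned worst-case rate over symmetric weights of given connectivity, and showed that quadratics attain it.

However, these results do not tell us whether local updates really force the stepsize to depend on the network. Moreover, the round bound of [1] never worsens as $d_1$ or $d_2$ grows, and it is natural to ask whether the algorithm itself has this property.

In this paper, we answer both questions. Our contributions are: **i)** We identify the stepsize threshold of FlexGT as an explicit function of $\kappa$ and the network spectrum, proving convergence below it and, on circulant networks, divergence above it; **ii)** We show that the tuned worst-case time constant for $d_2\ge2$ is $\Theta(\kappa\delta^{-1/3}+\sqrt\kappa\,\delta^{-1})$ rounds, which changes the best choice of $d_1$.

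**Notations.** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\mathbf 1$ is the all-ones vector, and $\mathbf J=\mathbf 1\mathbf 1^T/n$. Complex spaces carry the real inner product $\langle a,b\rangle=\operatorname{Re}a^*b$, which defines gradients and Hessians. All constants hidden in $O$, $\Theta$ and $\asymp$ are absolute, and $\tilde O$ also hides logarithms.

## II. Problem Formulation and Algorithm

Gradients are exact throughout.

**Assumption 1 (Convexity and smoothness).** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\kappa:=L/\mu<\infty$.

**Assumption 2 (Graph connectivity).** The weight matrix $W$ is symmetric and doubly stochastic, $\rho_W:=\|W-\mathbf J\|_2^2<1$, and $A:=W^{d_1}\succeq0$.

The last condition holds for lazy weights and for every even $d_1$. Let $\Lambda\subset(0,1]$ be the set of nonzero eigenvalues of $I-A$, and let $\delta:=\min\Lambda$. Then $\delta\le1-\rho_W^{d_1}\le2\delta$.

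Stack the local variables as rows of $X_t,Y_t$, and the local gradients at $X_t$ as rows of $\nabla F_t$. FlexGT starts from any $X_0$ with $Y_0=\nabla F_0$. Within a round it uses $X_{t+1}=X_t-\gamma Y_t$ and $Y_{t+1}=Y_t+\nabla F_{t+1}-\nabla F_t$. A full round is, as in [1, Eq. (2)],
$$X_{d_2(k+1)}=A\Big(X_{d_2k}-\gamma\sum_{j=0}^{d_2-1}Y_{d_2k+j}\Big),\qquad Y_{d_2(k+1)}=A\big(Y_{d_2k}+\nabla F_{d_2(k+1)}-\nabla F_{d_2k}\big).$$

Let $x^*$ solve (1). We normalize by setting
$$h:=d_2\gamma L,\quad m:=d_2\gamma\mu,\quad x_k:=X_{d_2k}-\mathbf 1x^{*T},\quad y_k:=d_2\gamma Y_{d_2k},\quad g_k:=\nabla\Phi(x_k),$$
where
$$\Phi(x):=d_2\gamma\sum_i\big[f_i(x^*+x_i)-f_i(x^*)-\langle\nabla f_i(x^*),x_i\rangle\big]$$
is $m$-strongly convex and $h$-smooth. For any differentiable $\psi$, define the displacement produced by the local updates as
$$Q_\psi(x,y):=\frac1{d_2}\sum_{j=0}^{d_2-1}y^j,\qquad x^0=x,\quad y^j=y+\nabla\psi(x^j)-\nabla\psi(x),\quad x^{j+1}=x^j-\frac{y^j}{d_2}.$$
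FlexGT then reads
$$x_{k+1}=A\big(x_k-Q_\Phi(x_k,y_k)\big),\qquad y_{k+1}=A(y_k+g_{k+1}-g_k),\qquad \mathbf 1^Ty_k=\mathbf 1^Tg_k.\tag{2}$$
For a quadratic $\psi$ with Hessian $H$, we have $Q_\psi(x,y)=q(H)y$, where $q(\nu):=[1-(1-\nu/d_2)^{d_2}]/\nu$. The function $q$ is positive on $(0,2d_2)$, and
$$(1+\nu)^{-1}<q(\nu)\le1\qquad(0<\nu\le d_2).\tag{3}$$

*Remark 1.* Any initial pair with $\mathbf 1^Ty_0=\mathbf 1^Tg_0$ is compatible with the initialization $Y_0=\nabla F_0$. It suffices to add linear terms with zero sum to the $f_i$, which changes neither $\Phi$ nor $x^*$.

## III. Main Results

Let $V_k:=\|x_k\|^2+\|y_k\|^2$, and define
$$h_\star:=\min\Big\{1,\ \min_{\ell\in\Lambda}\max\Big\{\ell^{1/3},\frac1{\kappa\ell}\Big\}\Big\}.$$
We always have $h_\star\ge\max\{\delta^{1/3},\kappa^{-1/4}\}$, and $h_\star=\delta^{1/3}$ when $\kappa\ge\delta^{-4/3}$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $0<\gamma\le h_\star/(128\,d_2L)$. Then, for all $k\ge0$,
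$$V_k\le O(r^{-14})\,(1-r)^{2k}\,V_0,\qquad r:=\frac1{128}\min\Big\{m,\frac{\delta^2}{h}\Big\}.$$

*Proof.* See Section IV-B.1.

**Theorem 2.** There is an absolute constant $C_0$ with the following property. Suppose Assumption 2 holds, $W$ is circulant and $d_2\ge2$.

(i) If $C_0h_\star\le h\le144$, there are objectives on $\mathbb R^8$ satisfying Assumption 1 and an initial point for which $\|x_k\|$ grows exponentially.

(ii) If $h>144$, $\kappa\ge144$ and $\lambda_{\min}(A)\le1/2$, FlexGT fails to converge on some quadratic instance satisfying Assumption 1.

*Proof.* See Section IV-B.2.

Let $\rho(\gamma)$ be the supremum of $\limsup_k\|x_k\|^{1/k}$ over all dimensions, objectives satisfying Assumption 1 and initial points. The tuned time constant, measured in rounds, is
$$K:=\inf\{(1-\rho(\gamma))^{-1}:\ \gamma>0,\ \rho(\gamma)<1\}.$$

**Corollary 1.** Under Assumption 2, $K=O(\kappa\delta^{-1/3}+\sqrt\kappa\,\delta^{-1})$. If, in addition, $W$ is circulant, $\lambda_{\min}(A)\le1/2$ and $d_2\ge2$, then for every $\kappa\ge1$,
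$$K=\Theta\left(\frac{\kappa}{(1-\rho_W^{d_1})^{1/3}}+\frac{\sqrt\kappa}{1-\rho_W^{d_1}}\right).$$
The corresponding computation and communication costs are $d_2K$ and $d_1K$.

*Proof.* See Section IV-B.3.

**Proposition 1.** Suppose Assumptions 1 and 2 hold and every $f_i$ is quadratic. Then FlexGT converges linearly for all $0<h\le1$.

*Proof.* See Appendix B.

*Remark 2.* By [8] and Proposition 1, the cube root requires both local updates and non-quadratic objectives. Tests on quadratics, such as those in [1], cannot reveal it. With exact gradients, the later snapshot version of FlexGT [10] coincides with the case $d_2=1$ at stepsize $d_2\gamma$, so Theorem 2 gives a rigorous reason for that modification. Note that [1] and [5] also allow nonsymmetric weights, and [5] allows nonconvex $f_i$. Our improvement is under Assumptions 1 and 2.

## IV. Convergence Analysis

For convergence, we construct a quadratic form whose integral is nonnegative by convexity, but which the linear part of (2) makes negative at every frequency. For divergence, we construct an exact spiral trajectory. The lemmas below are proved in the Appendix.

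### A. Key Lemmas

**Lemma 1 (Bounding local drift).** Let $\psi$ be convex and $\tau$-smooth with $\tau\le1$. Then $\|y-Q_\psi(x,y)\|\le\frac\tau2\|y\|$. If $\nabla^2\psi$ is $O(\tau)$-Lipschitz on the ball of radius $\|y\|$ about $x$, then
$$Q_\psi(x,y)=y-\bar c\,\nabla^2\psi(x)y+O(\tau^2\|y\|+\tau\|y\|^2),\qquad \bar c:=\frac{d_2-1}{2d_2}.$$

The next two lemmas assume the setting of Theorem 1. Put $\varrho:=1-r$ and $e_k:=y_k-Q_\Phi(x_k,y_k)$. For $|\zeta|=\varrho$, let
$$s:=\zeta-1,\quad t:=|s|,\quad\alpha:=\frac1{32\kappa},\quad\beta:=\frac{\alpha}{\alpha-s},\quad M:=t-h\bar s-2h\beta s,$$
$$\Psi(x,y,g,e):=\langle g,Mx\rangle-\frac t{2h}\|g\|^2-\frac{mt}2\|x\|^2+\frac h2\|y\|^2-\frac2h\|e\|^2.$$
We write $\hat x(\zeta):=\sum_{k\ge0}x_k\zeta^{-k}$, and $\int$ denotes the average over $|\zeta|=\varrho$.

**Lemma 2 (Integral inequality).** If $\sum_k\varrho^{-2k}V_k<\infty$, then $\int\Psi(\hat x,\hat y,\hat g,\hat e)\ge0$.

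**Lemma 3 (Pointwise inequality).** Let $\ell\in\Lambda\cup\{0\}$, $\lambda=1-\ell$ and $b=\lambda s/(s+\ell)$. For any $g,e\in\mathbb C$, put $y=bg$ and $x=b(e-y)/s$. Then
$$\Psi(x,y,g,e)\le-r(|g|^2+|e|^2).$$

Call a real function $\varphi$ on a complex space *circular* if $\varphi(zx)=|z|^2\varphi(x)$ for all $z\in\mathbb C$.

**Lemma 4 (Reduction to one node).** Let $W$ be circulant, let $\lambda\ne1$ be an eigenvalue of $A$, and let $D=\operatorname{diag}(I,\lambda I)$ act on $\mathbb C^N\times\mathbb C^N$. Let $\varphi$ be circular, $m$-strongly convex and $h$-smooth. If $z\ne1$ and
$$(z-D)x=-DQ_\varphi(x,y),\qquad(z-D)y=(z-1)D\nabla\varphi(x),\tag{4}$$
then some instance on $\mathbb R^{4N}$ satisfying Assumption 1 has $\|x_k\|=\sqrt n\,|z|^k\|x\|$.

### B. Proofs of Main Results

#### 1) Proof of Theorem 1

*A uniform bound.* Suppose first that $\sum_k\varrho^{-2k}V_k<\infty$. Transforming (2) gives
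$$(\zeta-A)\hat x=A(\hat e-\hat y)+\zeta x_0,\qquad(\zeta-A)\hat y=sA\hat g+\zeta(y_0-Ag_0).$$
Since $r\le\sqrt{m\delta^2/h}/128\le\delta/128$, we have $\|(\zeta-A)^{-1}\|_2\le1/r$.

Let $(x^\circ,y^\circ)$ solve these equations with the initial terms deleted. Its norm is $O(r^{-2})(\|\hat g\|+\|\hat e\|)$, and it differs from $(\hat x,\hat y)$ by $O(r^{-2})\sqrt{V_0}$. In an orthonormal eigenbasis of $A$, Lemma 3 applies to each coordinate of $(x^\circ,y^\circ,\hat g,\hat e)$.

The terms of $\Psi$ involving $x$ or $y$ have coefficients $O(1)$. With $Z^2:=\int(\|\hat g\|^2+\|\hat e\|^2)$, Lemma 2 therefore gives
$$0\le-rZ^2+O(r^{-4})\big(Z\sqrt{V_0}+V_0\big).$$
Hence $Z=O(r^{-5})\sqrt{V_0}$, and Parseval's identity yields
$$\sum_k\varrho^{-2k}V_k\le O(r^{-14})V_0.\tag{5}$$

*Finiteness of the sum.* For $\theta\in[0,1]$, run (2) with $\Phi_\theta=\theta\Phi+(1-\theta)\frac m2\|\cdot\|^2$, which satisfies the same assumptions. Use the state $w=(x,y-g)$, for which $\|w_k\|^2\asymp V_k$. It ranges over a linear space independent of $\theta$.

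The one-round maps $T_\theta$ fix $0$, are uniformly Lipschitz, and satisfy $\|T_\theta w-T_{\theta'}w\|\le C|\theta-\theta'|\|w\|$ with $C$ independent of $\theta,\theta',w$. These properties follow by induction over the local steps.

Call $\theta$ good if the weighted sum is finite for every initial state. By Lemma 5 in the Appendix, $\theta=0$ is good. If $\theta$ is good, (5) gives $\sum_k\varrho^{-2k}\|w_k\|^2\le B\|w_0\|^2$ with $B$ independent of $\theta$. Each trajectory therefore has an index $1\le k\le\lceil16B\rceil$ with $\varrho^{-k}\|w_k\|\le\|w_0\|/4$.

The same inequality holds with $1/2$ in place of $1/4$ for all $\theta'$ within a fixed distance of $\theta$. This distance depends on neither $\theta$ nor $w_0$. Restarting at these indices shows that $\varrho^{-k}\|w_k\|$ decays geometrically, so $\theta'$ is good. After finitely many such steps, $\theta=1$ is good, and (5) proves the theorem. ∎

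#### 2) Proof of Theorem 2

**Part (i).** Let $\epsilon>0$ be a sufficiently small absolute constant. Hidden constants below do not depend on it. Set
$$C_0=144^2/\epsilon^4,\qquad\tau=\epsilon h/144\le\epsilon,\qquad\omega=\epsilon\tau,$$
so that $\omega^2=h^2/C_0$. Since $h_\star\le h/C_0<1$, some $\ell\in\Lambda$ satisfies $\max\{\ell^{1/3},1/(\kappa\ell)\}\le h/C_0$. It follows that
$$\ell\le\omega^2\tau,\qquad m\le\omega^2\ell.\tag{6}$$
Put
$$\lambda=1-\ell,\quad\theta=\ell/\lambda,\quad u=\mathrm i\omega+\omega^2,\quad z=(1-\theta u)^{-1},\quad\Delta=z\theta.$$
Then $z-1=\Delta u$ and $|\Delta|\asymp\ell$. Moreover,
$$|z|^{-2}=1-\theta\omega^2(2-\theta-\theta\omega^2)<1.$$
It therefore suffices to solve (4) with $N=2$ and $x\ne0$.

*The objective.* Let $H_0=\operatorname{diag}(1/3,2/3)$, $w^0=(1,1)$ and $v=\mathrm iH_0w^0$. Lemma 6 in the Appendix provides circular functions $\chi_c$, real-linear in $c\in\mathbb C^2$, with $\nabla^2\chi_c(w^0)v=c$. For $\|c\|\le\sqrt\epsilon$, define
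$$\psi(w)=\tau\big(\tfrac12w^*H_0w+\chi_c(w)\big).$$
This function is $\tau/4$-strongly convex and $\tau$-smooth.

For $j=1,2$, let $\sigma_j=\omega^2(1-\bar c\tau j/3)$. Rotate the coordinates $(a,b)\in\mathbb C^2\times\mathbb C^2$ to
$$w'_j=\sqrt{1-\sigma_j}\,a_j+\sqrt{\sigma_j}\,b_j,\qquad w_j=-\sqrt{\sigma_j}\,a_j+\sqrt{1-\sigma_j}\,b_j,$$
and set $\varphi=\frac m2\|w'\|^2+\psi(w)$. Since $m\le\tau/4$ and $\tau\le h$, this function meets the hypotheses of Lemma 4.

*The spiral equations.* Let $\Pi$ be the orthogonal projection onto the $b$-coordinates. Then $zD^{-1}-I=\Delta(u+\Pi)$, and (4) becomes
$$\Delta(u+\Pi)x=-Q_\varphi(x,y),\qquad(1+u)y=(1+u-\Pi)\nabla\varphi(x).$$
On the pair $(w'_j,w_j)$,
$$\Pi=\begin{pmatrix}\sigma_j&\varsigma_j\\ \varsigma_j&1-\sigma_j\end{pmatrix},\qquad\varsigma_j=\sqrt{\sigma_j(1-\sigma_j)}.$$
In the rotated coordinates, we seek $x=(\xi,w^0)$ and $y=(y',y'')$. With $G=\nabla\psi(w^0)$, the equations are
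$$\begin{aligned}
(1+u)y'_j&=(1+u-\sigma_j)m\xi_j-\varsigma_jG_j,\\
(1+u)y''_j&=(u+\sigma_j)G_j-\varsigma_jm\xi_j,\\
q(m)y'_j&=-\Delta\big((u+\sigma_j)\xi_j+\varsigma_j\big),\\
Q_\psi(w^0,y'')_j&=P_j,\qquad P_j:=-\Delta(\varsigma_j\xi_j+u+1-\sigma_j).
\end{aligned}\tag{7}$$
The first three are linear, and give
$$\xi_j=\varsigma_j\frac{q(m)G_j-\Delta(1+u)}{\Delta(1+u)(u+\sigma_j)+mq(m)(1+u-\sigma_j)}=\frac{\varsigma_jG_j}{\Delta u}\big(1+O(\omega)\big).$$
The estimate uses (3), (6), $|G_j|\asymp\tau$ and $\sigma_j\asymp\omega^2$. In particular, the denominator is nonzero, so $\xi,y',y''$ and $P$ depend continuously on $c$. Substituting, and using (6) again, gives
$$y''_j=\mathrm i\omega G_j\big(1+O(\omega)\big),\qquad P_j=\frac{\mathrm i\sigma_jG_j}{\omega}\big(1+O(\omega)\big).$$
Thus
$$y''=\omega\tau\big(v+O(\|c\|+\omega)\big),\qquad P=y''-\bar c\tau H_0y''+O(\omega^2\tau).$$

*Solving the last equation.* Lemma 1 gives
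$$Q_\psi(w^0,y'')=y''-\bar c\tau\big(H_0+\nabla^2\chi_c(w^0)\big)y''+O(\omega\tau^3).$$
Because $d_2\ge2$, we have $\bar c\ge1/4$. Hence
$$\mathcal E(c):=\frac{Q_\psi(w^0,y'')-P}{\bar c\,\omega\tau^2}=-c+O\Big(\|c\|^2+\omega+\tau+\frac\omega\tau\Big)=-c+O(\epsilon).$$
For small $\epsilon$, the continuous map $c\mapsto c+\mathcal E(c)$ sends the ball $\|c\|\le\sqrt\epsilon$ into itself. Brouwer's theorem gives a point with $\mathcal E(c)=0$. All of (7) then holds exactly, and Lemma 4 completes the proof.

**Part (ii).** If $h\ge2d_2$, take $\nu=h$ in Lemma 5. The consensus mode then has an eigenvalue of modulus at least one.

Otherwise, apply Lemma 4 with $N=1$, $\lambda=\lambda_{\min}(A)$ and $\varphi(x)=\frac12x^*Hx$. Here $H$ has eigenvalues $m$ and $h$ on $v_+$ and $v_-$ respectively, where $v_\pm=(1,\pm1)/\sqrt2$. For real $z\le-1$, let
$$D_z=(z-D)^{-1}D,\qquad P(z)=q(H)^{-1}+(z-1)D_zHD_z.$$
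The symmetric matrix $P(z)$ tends to $q(H)^{-1}\succ0$ as $z\to-\infty$. On the other hand, $|v_-^TD_{-1}v_+|=\frac12(\frac12-\frac\lambda{1+\lambda})\ge\frac1{12}$, so (3) gives
$$v_+^TP(-1)v_+\le1+m-h/72<0.$$
Thus $P(z)\xi=0$ for some $z<-1$ and $\xi\ne0$. The vectors $x=-D_z\xi$ and $y=q(H)^{-1}\xi=(z-1)D_zHx$ solve (4), and $x\ne0$ because $y\ne0$. ∎

#### 3) Proof of Corollary 1

For the upper bound, take $h=\min\{\delta^{1/3},\delta\sqrt\kappa\}/128$ in Theorem 1. This gives
$$1/r=2^{14}\max\{\kappa\delta^{-1/3},\sqrt\kappa/\delta\}.$$

For the lower bound, suppose $u:=1-\rho(\gamma)>0$. Lemma 5 gives $h<2d_2$ and $u\le\delta$, which suffices when $\kappa<144$.

Let $\kappa\ge144$. By Theorem 2, $h\le144$ and $h<C_0h_\star$. In particular, $m\le1$. Applying Lemma 5 with $\nu=m$ and with $\nu=\min\{h,1\}\ge h/144$, we obtain
$$u\le\min\{h/\kappa,\ 1152\,\delta^2/h\}\le34\,\delta/\sqrt\kappa.$$
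If $\kappa\le\delta^{-4/3}$, this also gives $u\le34\,\delta^{1/3}/\kappa$. Otherwise $h_\star=\delta^{1/3}$, and $u\le h/\kappa<C_0\delta^{1/3}/\kappa$. ∎

*Remark 3.* Lemma 2 uses a Zames–Falb multiplier [11] in exponentially weighted form [12], [13], and the continuation argument follows Megretski and Rantzer [14]. The mode-by-mode description of gradient tracking also appears in [9]. The ingredient specific to our proof is the choice of $M$, whose main part is the fractional symbol $|\zeta-1|$. The search for a rotating counterexample is inspired by the heavy-ball cycles in [12], [15].

## V. Examples

These examples are asymptotic consequences of the theorems. The constant $C_0$ is large and has not been optimized.

**The cost of a second local update.** Consider a ring with self-weights $2/3$ and neighbor weights $1/6$, so that $\delta\asymp\min\{1,d_1/n^2\}$. For $d_1=1$ and every $d_2\ge2$,
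$$K\asymp\kappa n^{2/3}+\sqrt\kappa\,n^2,$$
whereas [1] gives $O(\kappa n^4)$. For $d_2=1$, [8] gives $K=O(\kappa+n^4)$. Thus, when $\kappa\ge n^4$, a second local update increases the tuned number of rounds by a factor of order at least $n^{2/3}$.

**Communication and computation trade-off.** On the same ring, let $\kappa\ge n^{8/3}$ and $d_2\ge2$. The weighted cost considered in [1] is
$$(\omega_1d_1+\omega_2d_2)K\asymp(\omega_1d_1+\omega_2d_2)\,\kappa\max\{1,(n^2/d_1)^{1/3}\}.$$
Up to a constant factor, it is minimized at $d_1=\min\{n^2,\lceil\omega_2d_2/\omega_1\rceil\}$. The bound $\kappa\delta^{-2}$ instead always suggests $d_1\asymp n^2$, which loses a factor of order $n^{4/3}$ when $\omega_1=\omega_2d_2$.

**More communication can destabilize.** Let $W=(1-1/\kappa)I+\mathbf J/\kappa$, $d_2\ge2$ and $h=1/256$. For $d_1=1$ and for $d_1\ge\kappa$, we have $h_\star\ge1/2$, so FlexGT converges on every instance. For $d_1=\lceil\kappa^{1/4}\rceil$, we have $h_\star\asymp\kappa^{-1/4}$, so it diverges on some instance once $\kappa$ is large.

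## VI. Conclusions

With exact gradients and positive semidefinite mixing, local updates impose a cube-root dependence on the spectral gap in the stepsize of FlexGT on ill-conditioned problems. Its worst-case behavior can deteriorate when either $d_1$ or $d_2$ increases. Our lower bounds concern this algorithm with a constant stepsize on circulant networks. Sharp noise terms and nonsymmetric weights are not treated here.

## Appendix

### A. Supporting Lemmas

**Lemma 5 (Identical quadratics).** Let $\Phi=\frac\nu2\|\cdot\|^2$. The eigenvalues of (2) are $(1-\nu/d_2)^{d_2}=1-\nu q(\nu)$ and the numbers $1-v$, where
$$(\ell-v)^2=\nu q(\nu)(1-\ell)^2v,\qquad\ell\in\Lambda.\tag{8}$$
If $0<\nu<2d_2$, then (8) has a root in $(0,\ell]$, and eigenvectors for nonzero eigenvalues have $x\ne0$. If $0<\nu\le1$, then $\nu/2\le\nu q(\nu)\le\nu$, both roots lie in $[\ell^2/(2\ell+\nu),1]$, and the smaller is at most $8\ell^2/\nu$.

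*Proof.* The consensus mode has $y=\nu x$, which gives the first eigenvalue. On a mode with $\lambda=1-\ell$, the eigenvalue equations are
$$(z-\lambda)x=-\lambda q(\nu)y,\qquad(z-\lambda)y=\lambda\nu(z-1)x.$$
They give (8) and the claim about $x$.

The left side of (8) minus the right side is positive at $0$ and nonpositive at $\ell$. For $\nu\le1$, it is nonnegative at $1$ by (3). The roots have product $\ell^2$ and sum at most $2\ell+\nu$, which gives the lower bound. If $\ell\le1/2$, the smaller root satisfies $\nu v/8\le\ell^2$ by (8). Otherwise $v\le\ell\le2\ell^2$. ∎

**Lemma 6 (Prescribing a Hessian action).** Let $w^0=(1,1)$ and $v=\mathrm i(1,2)/3$. There are circular functions $\chi_c$ on $\mathbb C^2$, smooth away from $0$ and real-linear in $c\in\mathbb C^2$, with $\nabla^2\chi_c(w^0)v=c$. Their gradients are $O(\|c\|)$-Lipschitz, and their third derivatives are $O(\|c\|)$ on $\|w-w^0\|\le1$.

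*Proof.* Consider the real-linear map $\chi\mapsto\nabla^2\chi(w^0)v$ on circular functions that are smooth away from $0$. Hermitian forms map onto the real hyperplane $\langle\mathrm iv,c\rangle=0$. The function
$$\chi(w)=\operatorname{Im}\big[(w_1-w_2)^2(\bar w_1+\bar w_2)^2\big]/\|w\|^2$$
satisfies $\chi(w^0+u)=2\operatorname{Im}[(u_1-u_2)^2]+O(\|u\|^3)$. Hence $\langle\mathrm iv,\nabla^2\chi(w^0)v\rangle=-4/9\ne0$, and the map is onto $\mathbb C^2$. Fix a linear right inverse. The bounds follow from homogeneity and compactness. ∎

### B. Proofs Deferred from the Main Text

#### 1) Proof of Lemma 1

Co-coercivity gives $\|y^{j+1}\|\le\|y^j\|$. Hence $\|x^j-x\|\le j\|y\|/d_2$ and $\|y^j-y\|\le\tau j\|y\|/d_2$. The average of $j/d_2$ is $\bar c\le1/2$, which proves the first claim. Also $x^j-x=-jy/d_2+O(\tau\|y\|)$. Taylor expansion of $\nabla\psi(x^j)$, followed by averaging over $j$, proves the second. ∎

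#### 2) Proof of Lemma 2

Extend all sequences by zero to $k<0$, and sum over $k\in\mathbb Z$. By Parseval's identity and Lemma 1,
$$\int\Big(\frac h2\|\hat y\|^2-\frac2h\|\hat e\|^2\Big)\ge0.$$

Convexity and $\Phi(0)=0$ give $\langle g_k,x_k-\varrho^2x_{k-1}\rangle\ge\Phi(x_k)-\varrho^2\Phi(x_{k-1})$. With weights $\varrho^{-2k}$, the right side sums to zero. Since $1-\varrho^2/\zeta=-\bar s$, we get $\int\langle\hat g,-\bar s\hat x\rangle\ge0$.

Similarly, for $j\ge1$,
$$\int\langle\hat g,(1-\zeta^j)\hat x\rangle\ge\sum_k\varrho^{-2k}\big(\Phi(x_k)-\Phi(x_{k+j})\big)=(1-\varrho^{2j})\sum_k\varrho^{-2k}\Phi(x_k)\ge0.$$
Because $-\beta s=\alpha^2\sum_{j\ge1}(1+\alpha)^{-j-1}(1-\zeta^j)$, we get $\int\langle\hat g,-\beta s\hat x\rangle\ge0$.

It remains to prove $\int t\,\mathcal B(\hat x,\hat g)\ge0$, where
$$\mathcal B(x,g)=\langle g,x\rangle-\frac{\|g\|^2}{2h}-\frac m2\|x\|^2.$$
Write $\zeta=\varrho z$ and $v(z)=\varrho(z+z^{-1})/(1+\varrho^2)$. Then $t=\sqrt{1+\varrho^2}\sqrt{1-v(z)}$ on $|z|=1$, and $v(\varrho)=1$. The Taylor coefficients of $1-\sqrt{1-v}$ are nonnegative and sum to one. Collecting powers of $z$ gives numbers $c_j=c_{-j}\ge0$ with $\sum_jc_j\varrho^j=\sqrt{1+\varrho^2}$ and
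$$t=\sum_{j\in\mathbb Z}c_j(\varrho^j-z^j)=\frac12\sum_{j\in\mathbb Z}c_j\varrho^{-j}|1-\zeta^j|^2.$$
The series converge uniformly, so
$$\int t\,\mathcal B(\hat x,\hat g)=\frac12\sum_jc_j\varrho^{-j}\sum_k\varrho^{-2k}\,\mathcal B(x_k-x_{k+j},\,g_k-g_{k+j}).$$
Every summand is nonnegative, by averaging the strong monotonicity and co-coercivity inequalities for $\nabla\Phi$. ∎

#### 3) Proof of Lemma 3

Note that $t\ge r$ and $h\le1/128$. If $\lambda=0$, then $x=y=0$ and the claim is immediate. Assume $\lambda>0$, and write
$$s=t\omega,\qquad\eta=-\operatorname{Re}\omega,\qquad s+\ell=Re^{\mathrm i\vartheta},\qquad S=\frac{R^2}{8h\lambda^2t}.$$
From $|1+s|=\varrho$ we have $0<2\eta t=1-\varrho^2+t^2\le2r+t^2$. Consequently $R^2=\ell^2+\lambda t^2-\ell(1-\varrho^2)$, and $r\le\delta/128$ gives
$$\ell^2/2+\lambda t^2\le R^2\le\ell^2+t^2.\tag{9}$$
Since $\operatorname{Re}s<0$, we also have
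$$|\beta|\le\min\{1,\alpha/t\},\qquad|1-\beta|\le t/\alpha,\qquad|1-2\beta|\le1.\tag{10}$$

*Reduction to a scalar bound.* The part of $\langle g,Mx\rangle$ containing $e$ is at most $(1+3h)|y||e|\le\frac h2|y|^2+\frac3{4h}|e|^2$. Therefore
$$\Psi+\frac t{8h}|g|^2+\frac{|e|^2}{4h}\le(\Gamma-3S)|y|^2-\frac{m|b|^2}{2t}|e-y|^2-\frac{|e|^2}h,$$
where
$$\Gamma:=h-\operatorname{Re}\frac{Mb^2}{s|b|^2}=h-\operatorname{Re}\big[(\omega-h-2h\beta\omega^2)e^{-2\mathrm i\vartheta}\big].$$
We have $|e-y|^2+|e|^2\ge|y|^2/2$ and $\Gamma\le1+4h\le1/(2h)$. It thus suffices to prove
$$\Gamma\le3S+\frac{m|b|^2}{4t}.\tag{11}$$

Define
$$E=\frac{\eta(\ell^2+t^2)}{R^2}\ge\eta,\qquad N=1+\operatorname{Re}\big[(1-2\beta)e^{-2\mathrm i\vartheta}\big].$$
The identities $R^2\omega e^{-2\mathrm i\vartheta}=\ell^2\omega+2\ell t+t^2\bar\omega$ and $|\omega^2+1|=2\eta$ give
$$\Gamma\le(1+4h)E-\frac{2\ell t}{R^2}+hN.\tag{12}$$
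By (10),
$$N\le\min\{2,\ 2\sin^2\vartheta+2t/\alpha,\ 2\cos^2\vartheta+2\alpha/t\}.$$
For $\ell>0$, (9) gives $E\le(2r+t^2)/(\lambda t)$, and hence $2E/S\le16(4hr/\ell^2+h)\le80/128$. For $\ell=0$, we have $2E=2\eta\le2r/t+t$. Thus
$$2E\le S\quad(\ell>0),\qquad2E\le S+2r/t\quad(\ell=0).\tag{13}$$

*Case 1: $\ell\ge2h^3$.* This case produces the cube root. By the arithmetic–geometric mean inequality,
$$2\ell t/R^2+2S\ge\sqrt{2\ell/h}\ge2h\ge hN.$$
So (12) and (13) give $\Gamma\le3S$.

*Case 2: $t\le\ell<2h^3$.* Since $128h\le h_\star$ and $\ell^{1/3}<2h$, the definition of $h_\star$ forces $h\ell\le1/(128\kappa)=\alpha/4$. Using $\sin^2\vartheta\le t^2/R^2$ and $R^2\le2\ell^2$, we obtain
$$hN\le\Big(2h+\frac{4h\ell}\alpha\Big)\frac{\ell t}{R^2}\le\frac{2\ell t}{R^2}.$$
Hence $\Gamma\le S$.

*Case 3: $\ell<2h^3$ and $t>\ell$.* Here $\cos^2\vartheta=(\ell-\eta t)^2/R^2\le\ell t/R^2+E$. Therefore
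$$\Gamma\le(1+6h)E+\frac{2h\alpha}t\le S+\frac{2r+2h\alpha}t\le S+\frac{5m}{64t}.$$
Finally, $|b|^2\ge\lambda^2/2\ge1/3$, which gives (11). ∎

#### 4) Proof of Lemma 4

Since $A$ is circulant, $\lambda$ has a Fourier eigenvector $(v_i)$ with $|v_i|=1$ and $\sum_iv_i=0$. The isometries $U_i(a,b)=(a,v_ib)$ satisfy $\sum_jA_{ij}U_j=U_iD$.

Give node $i$ the normalized objective $\varphi\circ U_i^{-1}$. Circularity implies $\nabla\varphi(zx)=z\nabla\varphi(x)$, and hence $Q_\varphi(zx,zy)=zQ_\varphi(x,y)$. By (4), the local states $z^k(U_ix,U_iy)$ satisfy both recursions in (2).

Since $z\ne1$, the second equation in (4) shows that $y$ and $\nabla\varphi(x)$ have the same $a$-part. Together with $\sum_iv_i=0$, this gives the tracking identity in (2). Remark 1 supplies the initialization. ∎

#### 5) Proof of Proposition 1

View the states as vectors. Let $H=\nabla^2\Phi$ and $B=q(H)^{-1}$. By (3), $H\preceq I\preceq B\prec I+H$.

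Let $z\ne0$ be an eigenvalue of (2) with eigenvector $(x,y)$, and put $w=(x-B^{-1}y)/z$. Then $x=Aw$, $y=B(x-zw)$ and $w\ne0$. Multiplying $(z-A)y=(z-1)AHx$ by $w^*$ shows that $z$ is a root of the real quadratic
$$P(\zeta)=\zeta^2w^*Bw-2\zeta\operatorname{Re}(w^*Bx)+x^*Bx+(\zeta-1)x^*Hx,$$
where the star denotes conjugate transpose. Since $0\preceq A\preceq I$,
$$0\le P(0)<w^*Bw,\qquad P(-1)\ge\|w+x\|^2-2\|x\|^2>0,\qquad P(1)=(w-x)^*B(w-x)\ge0.$$
Hence $|z|<1$ or $z=1$. If $z=1$, then $w=x$ is a consensus vector and $y=0$. The tracking identity then gives $x^*Hx=0$, contradicting $w\ne0$. ∎
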